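\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\on}{\mathsf{on}}
\newcommand{\off}{\mathsf{off}}
\newcommand{\lft}{\mathsf{left}}
\newcommand{\rgt}{\mathsf{right}}
\newcommand{\alarm}{\mathsf{alarm}}
\setlist{noitemsep,topsep=2pt}

\title{The Limits of Efficient Equilibrium Computation\\ in Convex Budget-Aggregation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a budget-aggregation game, each of $n$ agents spends her share of a common budget on public projects. \citet{BFGS} compute Nash equilibria efficiently for utilities $\sum_x v_{i,x}\,g_i(\delta_x)$ with increasing, strictly convex $g_i$ and binary valuations $v_{i,x}$, and ask about other valuations. For weighted agents, we show that the problem becomes hard for \emph{every} real-analytic function $g$ of this kind, even if all agents use $g$ and all positive valuations lie in $[1,1+\varepsilon]$. If $g$ is exponential, an equilibrium exists and can be found in pseudo-polynomial time, but finding one is PLS-complete. For every other such $g$, deciding existence is strongly NP-hard. For $g(t)=t^3$, NP-hardness already arises when equal weights and binary valuations are both perturbed by factors of at most $1+2^{-n}$, although either perturbation alone is harmless. For equal weights and two fixed polynomials $g_i$, the problem turns from polynomial to NP-hard at $\varepsilon=\Theta(1/n)$.
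\end{abstract}

\section{Introduction}

A direct way to involve citizens in \emph{participatory budgeting} is to let each of them control a part of the budget. Since projects are public, the best use of one share depends on how the other shares are spent. \citet{BFGS} model this situation as a \emph{budget-aggregation game} and propose to recommend a Nash equilibrium (NE) to the citizens. They compute one in polynomial time for several utility models.

One of these models captures increasing returns: a well-funded project is worth more than two half-funded ones. Agent $i$ has utility $\sum_x v_{i,x}\,g_i(\delta_x)$, where $\delta_x$ is the money spent on project $x$ and $g_i$ is strictly convex. For valuations $v_{i,x}\in\{0,1\}$, a greedy algorithm finds an NE. The paper ends with several questions. Can other valuations be allowed? Is there one tractable class containing all of its models? Can its pseudo-polynomial running time for agents with different weights be made polynomial?

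The greedy algorithm works for all weights and all functions $g_i$, so one might expect it to tolerate a mild preference among the approved projects. We show how little room there is.

\paragraph{Our contributions}
Call the valuations \emph{$\varepsilon$-binary} if they lie in $\{0\}\cup[1,1+\varepsilon]$. Our main result classifies weighted games in which all agents use the same increasing, strictly convex, real-analytic function $g$. Both parts hold for $\varepsilon$-binary valuations, for every fixed $\varepsilon>0$.
\begin{itemize}
\item For \emph{exponential utilities}, an NE always exists and can be computed in pseudo-polynomial time, but finding one is PLS-complete (Section~\ref{sec:exp}). For this class, a pseudo-polynomial bound thus cannot be made polynomial unless $\mathrm{PLS}=\mathrm{FP}$.
\item For \emph{every non-exponential} $g$, including $g(t)=t^2$, deciding whether an NE exists is strongly NP-hard (Section~\ref{sec:nonexp}).
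\end{itemize}
We then turn to equal and almost equal weights (Section~\ref{sec:equal}). The matching algorithms are in Section~\ref{sec:binary}.
\begin{itemize}
\item For $g(t)=t^3$, deciding existence is NP-hard even if the valuations are $2^{-n}$-binary and all weights are within a factor $1+2^{-n}$ of each other. If, in addition, the valuations are binary or the weights are equal, an NE exists and can be found in polynomial time.
\item For equal weights and $g_i\in\{t+t^2,\;t+t^2+t^3\}$, an NE can be found in polynomial time if $\varepsilon=2/(3n)$, and deciding existence is NP-hard if $\varepsilon=5/n$.
\item For equal weights and binary valuations, deciding existence is NP-hard when convex agents are mixed with Leontief or strictly concave agents. Hence no class containing all models of \citet{BFGS} is tractable unless $\mathrm P=\mathrm{NP}$.
\end{itemize}

\section{Related Work}

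\subsection{Budget-aggregation games}
Our starting point is Theorem~6.6 of \citet{BFGS}, whose algorithm coincides with the maximum payment rule of \citet{Aziz}. The same paper gives a two-agent game without an NE, in which one agent is concave and the other convex (Example~6.1). Its analysis of Leontief utilities builds on \citet{BGSS}. We are not aware of earlier hardness results for games in which all utilities are strictly convex.

\subsection{Congestion games}
A convex agent spends her whole share on one project. Our games are therefore weighted singleton congestion games with player-specific payoffs and \emph{positive} externalities. \citet{KLW} study unweighted games with positive externalities and show that pure equilibria may fail to exist. \citet{Milchtaich} gives a weighted counterexample for negative externalities. The potential function in Section~\ref{sec:exp} is the known one for linear weighted games with player-specific constants \citep{MMMT}.

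\citet{HK} characterize the cost functions that guarantee pure equilibria in weighted congestion games: they must be affine or exponential. \citet{DS} show that deciding existence is strongly NP-hard in weighted network games. Our classification is in the same spirit, but does not follow from these results. There, players choose sets of resources. Here, every agent chooses a single project, and the function $g$ is fixed and the same everywhere.

\subsection{Local search}
The class PLS is due to \citet{JPY}. The result closest to our Theorem~\ref{thm:exp} is by \citet{Fotakis}. They prove PLS-completeness for weighted network congestion games with identity latencies, by way of Max-Cut with product edge weights. Their players choose paths, which lets one player interact separately with many others. In our games an agent has at most three options, and all agents on a project see the same load.

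From \citet{SY} and \citet{Fotakis} we borrow the idea of two circuits that take turns holding the current solution. The ``links'' in our reduction resemble the edges of constraint logic \citep{HD}.

\section{Model}

There is a set $N$ of $n$ agents and a set $A$ of $m$ projects. Agent $i$ has a weight $w_i>0$, where $\sum_i w_i=1$. She chooses a vector $\delta_i\ge 0$ with $\sum_x\delta_{i,x}=w_i$, and her utility depends on $\delta=\sum_i\delta_i$. A profile is an NE if no agent can increase her utility by changing her own vector.

\begin{definition}
A \emph{shape} is a continuous, strictly increasing, strictly convex function $g\colon[0,1]\to\mathbb R$. It is \emph{analytic} if it is real-analytic on $(0,1)$, and \emph{exponential} if $g(t)=ce^{\lambda t}+d$ with $c,\lambda>0$. Agent $i$ is \emph{convex} with shape $g_i$ if
\[
u_i(\delta)=\sum_{x\in A}v_{i,x}\,g_i(\delta_x),
\]
where the valuations $v_{i,x}$ are nonnegative and not all zero. Her \emph{options} are the projects with $v_{i,x}>0$.
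\end{definition}

Agents are convex unless stated otherwise. Weights and valuations are rationals encoded in binary, except that Section~\ref{sec:exp} encodes valuations by their logarithms. A running time is \emph{pseudo-polynomial} if it is polynomial in the input length and the common denominator of the weights.

For a shape $g$, put
\[
\psi_w(L)=\log\frac{g(L+w)-g(L)}{w}.
\]
This function is strictly increasing in $L$. The \emph{score} of option $x$ for agent $i$ is $\log v_{i,x}+\psi_{w_i}(L)$, where $\psi$ is formed from $g_i$ and $L$ is the load that the \emph{other} agents put on $x$. The next lemma follows the argument for Lemma~6.4 of \citet{BFGS}.

\begin{lemma}\label{lem:score}
The best responses of a convex agent are exactly the strategies that put her whole share on one option of maximum score.
\end{lemma}
\begin{proof}
Money spent outside her options is wasted. On the simplex spanned by her options, her utility is strictly convex, so all maximizers are vertices. Vertex $x$ adds $v_{i,x}(g_i(L+w_i)-g_i(L))$ to her utility.
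\end{proof}

We therefore say that an agent is \emph{on} a project. We create a \emph{base load} on a project by adding agents who value nothing else. If the weights in a construction sum to less than $1$, the rest goes to an agent with a private project.

For an analytic shape, let $h=\log g'$. Then
\begin{equation}\label{eq:psi}
\psi_w(L)=\log\int_0^1 e^{h(L+ws)}\,ds .
\end{equation}
In the interior of its domain, $\psi$ is smooth in $(w,L)$ and extends smoothly by $\psi_0=h$. Moreover, $h(L)\le\psi_w(L)\le h(L+w)$.

\section{Binary and almost binary valuations}\label{sec:binary}

We first record the positive results against which the lower bounds should be measured. With binary valuations, an agent simply wants the option on which the others spend most.

\begin{proposition}\label{prop:greedy}
For binary valuations, arbitrary shapes, and arbitrary weights, an NE exists and can be computed in polynomial time.
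\end{proposition}
\begin{proof}
Run the algorithm of \citet{BFGS} with weights: repeatedly select a project whose unassigned supporters have maximum total weight, and assign them to it. Suppose that $i$ is assigned to $x$ and also values $y$. When $x$ was selected, the unassigned supporters of $y$ included $i$ and everyone who ends up on $y$. Hence $\delta_y+w_i\le\delta_x$, and $i$ does not gain by moving.
\end{proof}

\citet{BFGS} treat weights by cloning agents (their Lemma~8.2). That lemma fails for convex agents, as the following example shows. Proposition~\ref{prop:greedy} recovers the conclusion they draw from it in this case.

\begin{example}
Agent 1 has weight $2/3$ and approves $x$ and $y$. Agent 2 has weight $1/3$ and approves $y$. In the cloned game, it is an NE for both clones of Agent 1 to be on $x$. In the weighted game, Agent 1 strictly prefers to move to $y$.
\end{example}

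\begin{proposition}\label{prop:near}
Suppose that weights are equal, all shapes are analytic with $g_i''/g_i'\ge c>0$ on $(0,1)$, and the valuations are $(c/n)$-binary. Then an NE exists and can be computed in polynomial time.
\end{proposition}
\begin{proof}
By \eqref{eq:psi}, one additional agent on a project raises its score by at least $c/n>\log(1+c/n)$. So every agent prefers an option with more other agents, and valuations only break ties. Let $n_x$ be the number of agents on $x$. Let $\rho_i\in\{0,\dots,m-1\}$ be the number of options that $i$ values less than her current one. Each improving move increases the integer $m\sum_x n_x^2+\sum_i\rho_i$, which is at most $2mn^2$.
\end{proof}

\section{Exponential utilities}\label{sec:exp}

Let $g(t)=ce^{\lambda t}+d$. We specify positive valuations as $v_{i,x}=e^{\lambda a_{i,x}}$ with rational \emph{offsets} $a_{i,x}$. Up to an increasing affine transformation for each agent, the score of $x$ is
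\[
a_{i,x}+(\text{load of the other agents on }x),
\]
and we use this expression throughout the section.

\begin{theorem}\label{thm:exp}
Fix an exponential shape $g$ and $\varepsilon>0$. If all agents have shape $g$, an NE exists and can be computed in pseudo-polynomial time. Finding an NE is PLS-complete, even if the valuations are $\varepsilon$-binary and each agent has at most three options.
\end{theorem}

For hardness, we may ignore the normalization of the weights and the size of the offsets. Indeed, scaling all weights and offsets by one positive factor preserves the equilibria, and so does adding a constant to all offsets of one agent. A small enough factor makes the total weight at most $1$ and the valuations $\varepsilon$-binary.

We reduce from \textsc{Circuit-Flip}, which is PLS-complete \citep{JPY}. The input is a circuit $C$ whose output is read as a binary number. The task is to find an input $s$ such that no single bit flip increases $C(s)$.

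The game has a register $y$ and two \emph{sides}. One side certifies that $y$ encodes an input together with its value. Very light agents read $y$ and steer the other side towards a certificate for a better input. Once that certificate is complete, a register agent can improve.

\subsection{Selectors and levels}

For $b\in\{0,1\}$, let $c(s,b)$ be the string $(C(s),s,b)$ followed by its bitwise complement. Let $r$ be its length, and let $W_b$ be the set of these \emph{codewords}. Every codeword has $r/2$ ones, and $W_0\cap W_1=\emptyset$.

If $s$ is not locally optimal, the \emph{successor} of $c(s,b)$ is $c(s',1-b)$, where $s'$ is the first improving neighbor of $s$. The successor of $0^r$ is $c(0\cdots0,0)$. At the first position where a word differs from its successor, the word has a $0$ and the successor has a $1$.

For each side $b$, take a NAND circuit that recognizes $W_b$. Introduce binary variables $z^b_1,\dots,z^b_r$ for its inputs. For each gate, introduce a variable with the three values ``first input false'', ``only second input false'', and ``both inputs true''. Delete the last value for the output gate. Consistency of a gate with its inputs is expressed by \emph{forbidden pairs} of values. A string $z^b$ extends to an assignment without a forbidden pair if and only if $z^b\in W_b$, and the extension is easy to compute.

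The main agents are the \emph{selectors}, listed in the following order. No two selectors share an option. We also define \emph{arcs} between their options; each arc will prevent its two ends from being chosen together.
\begin{enumerate}
\item Each variable is a selector whose options are its values.
\item Each forbidden pair $\{\alpha,\beta\}$ of side $b$ has a \emph{pair guard} of side $b$. She has options $\lft$, $\rgt$, $\alarm$, with arcs $\alpha\to\lft$ and $\beta\to\rgt$.
\item For $j=1,\dots,r$, there is a \emph{bit agent} with options $\off_j,\on_j^0,\on_j^1$, followed by two guards $G_j^0,G_j^1$ of sides $0$ and $1$.
\begin{itemize}
\item Arcs enter $\on_j^b$ from the value $[z_j^b=0]$ and from the $\alarm$ of every earlier guard of side $b$.
\item $G_j^b$ has options $\lft$, $\rgt$, $\alarm$, with arcs $[z_j^b=0]\to\lft$, $\on_j^0\to\rgt$, and $\on_j^1\to\rgt$.
\end{itemize}
\end{enumerate}
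Every arc leads to a later selector, and every selector has an option that no arc enters. An option is \emph{chosen} if its selector is on it. Define the register by $y_j=0$ if $\off_j$ is chosen and $y_j=1$ otherwise.

The values and the options $\lft$ and $\rgt$ form \emph{stage 1}. The options $\alarm$ and $\on$ form \emph{stage 2}. Each option $\alpha$ of either stage has a \emph{level} $t_\alpha\in\{0,1,2\}$, which is $0$ unless specified below.
\begin{itemize}
\item[(L1)] If $y$ is neither $0^r$ nor a codeword, all options $\lft$ and $\rgt$ have level $2$, and all options $\on$ have level $1$.
\item[(L2)] Suppose that $y$ has a successor $y'\in W_c$. Let $b=1-c$, and let $k$ be the first position where $y$ and $y'$ differ. Define the following \emph{targets}:
\begin{itemize}
\item for each variable of side $c$, its value in the assignment extending $y'$;
\item for each pair guard of side $c$, the first of $\lft,\rgt$ whose entering arc does not come from a target;
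\item for each $G_i^b$, and for each $G_i^c$ with $i<k$, the option $\lft$ if $y_i=1$ and $\rgt$ if $y_i=0$.
\end{itemize}
All targets have level $2$, and so do the options $\on_i^b$ with $y_i=1$. Side $c$ is \emph{ready} if all its targets are chosen. If it is ready, $\on_k^c$ has level $1$. Otherwise, all alarms of side $c$ have level $2$.
\end{itemize}

The levels of stage $s\in\{1,2\}$ are computed by a polynomial-size NAND circuit $K_s$. The circuit $K_1$ reads which options $\off_j$ are chosen. The circuit $K_2$ reads these and also which options of stage 1 are chosen. Each level is output as the sum of two bits.

\subsection{Weights and circuits}

The remaining agents are a \emph{link} for every arc, a \emph{gate agent} for every gate of $K_1$ and $K_2$, and two \emph{amplifiers} and one \emph{controller} for every output bit. There is also one \emph{wire} for each input of a gate and one for each amplifier. Let $n$ count all these agents, and put $\theta=1/(8n)$.

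Selectors, gate agents, and amplifiers are \emph{heavy}. Amplifiers have weight $1$. List the selectors in their order, followed by the gate agents in topological order. The $k$-th agent from the end of this list has weight $1+2k\theta<3/2$.

All other quantities form a second list, in which each entry is $1/(10n)$ times the preceding one:
\begin{enumerate}
\item the number $\theta$;
\item for each selector in turn, the weights of the links entering her options, followed by a \emph{reward} $R_j$ if she is bit agent $j$;
\item for each gate agent of $K_1$ in topological order and then each amplifier of $K_1$, the weight $\omega_f$ of the wires entering that agent $f$; then the weight $\eta_1$ of the controllers of $K_1$;
\item the same for $K_2$, ending with $\eta_2$.
\end{enumerate}
For every entry $q$, the agents whose weights appear after $q$ weigh at most $q/10$ in total. All numbers have polynomial length. Write $\eta_\alpha=\eta_s$ for an option $\alpha$ of stage $s$.

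The circuit agents have the following options.
\begin{itemize}
\item A gate agent $f$ has a project $P_f$ with offset $0$ and a private project with offset $\omega_f/2$. She is \emph{true} if she is on $P_f$.
\item A wire entering $f$ has its \emph{source} with offset $0$ and $P_f$ with offset $\theta$. The source is an option read by the circuit, or the project $P_{f'}$ of an earlier gate $f'$.
\item The amplifiers $f_1,f_2$ of an output bit have projects $P_{f_1},P_{f_2}$, respectively, with offset $0$. Their wires come from a gate computing the negation of the bit. They also share a project $Z$, with offsets $\omega_{f_1}/2$ and $\omega_{f_2}/2-1$.
\item The controller of that bit has $Z$ with offset $0$, and with offset $\theta$ the option $\alpha$ to whose level the bit contributes.
\end{itemize}

\begin{lemma}\label{lem:circuit}
In every NE, the controllers put load $t_\alpha\eta_\alpha$ on each option $\alpha$ of stage 1 or 2. The wires put load at most $\eta_\alpha/10$ on $\alpha$, and at most $R_j/10$ on $\off_j$.
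\end{lemma}
\begin{proof}
Consider a wire entering $f$. Exactly one heavy agent values its source, and she weighs at least $w_f+2\theta$. The wire's score on $P_f$ lies between $\theta$ and $w_f+1.1\theta$. Its score on the source is at least $w_f+2\theta$ if the heavy agent is there, and at most $\theta/10$ otherwise. So the wire is on $P_f$ exactly if that agent is absent from the source.

A gate agent scores at least $\omega_f$ on $P_f$ if an entering wire is there, and at most $\omega_f/10$ otherwise. Hence she computes NAND.

If an output bit is $0$, the wires of its amplifiers are on their source. Then $f_1$ is on $Z$, and hence so is $f_2$. The controller scores $2$ on $Z$ and less than $3/2+1.1\theta<2$ on $\alpha$, so she is on $Z$. If the bit is $1$, the wires are on $P_{f_1}$ and $P_{f_2}$. Then $f_2$ scores at most $\omega_{f_2}/2+\eta_\alpha<\omega_{f_2}$ on $Z$, so she is not there. The same bound then applies to $f_1$, and the controller is on $\alpha$.

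Finally, stage 2 is read by no wire, and stage 1 only by wires of $K_2$. The bounds on the wires follow from the order of the list.
\end{proof}

\subsection{Links}

A link has three options: the two ends of its arc, and a private \emph{idle} project with offset $0$. For an option $\alpha$ of stage 1 or 2, let $e_1,\dots,e_d$ be the incident links in order of decreasing weight. The entering links come first. With $i$ the selector of $\alpha$, set
\[
a_{e_k,\alpha}=-\sum_{l<k}w_{e_l}-\begin{cases}\eta_\alpha/2&\text{if $e_k$ enters }\alpha,\\ 3\eta_\alpha/2&\text{if $e_k$ leaves }\alpha,\end{cases}
\qquad
a_{i,\alpha}=R_\alpha-\sum_{l\le d}w_{e_l}-\eta_\alpha .
\]
Here $R_\alpha=R_j$ for $\alpha=\on_j^b$, and $R_\alpha=0$ otherwise. The offset of $\off_j$ is $0$. This completes the construction.

We say that $\alpha$ \emph{requests} its entering links if $t_\alpha\ge1$, and its leaving links if $t_\alpha=2$. It is \emph{clear} if $t_\alpha=2$ and, for every incident link, the other end is not chosen and does not request the link.

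\begin{lemma}\label{lem:links}
Every NE has the following properties.
\begin{enumerate}[label=(\alph*)]
\item A chosen option holds all its incident links. In particular, no arc has both ends chosen.
\item An option that is not chosen holds only links that it requests.
\item Suppose that, for every link requested by $\alpha$, the other end is not chosen and does not request the link. Then $\alpha$ holds all links that it requests.
\item If $y_j=0$, then neither $\on_j^0$ nor $\on_j^1$ holds all its entering links.
\item A selector with a clear option of stage 1 is on an option of stage 1 and level $2$. A guard with a clear alarm is not on an option of stage 1 and level $0$. If $\on_j^b$ is clear and $\on_j^{1-b}$ has level $0$, then $\on_j^{1-b}$ is not chosen.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $i$ be on $\alpha$. If an entering link $e$ is missing, her score is at most $R_\alpha-w_e+w_e/10\le-0.8w_e$. On an option that no arc enters, she would score at least $-w_e/10-\eta_1\ge-0.2w_e$. So no entering link is missing. A leaving link scores more than $w_i-\theta$ on $\alpha$. Elsewhere it scores at most $w_i-2\theta+\theta/10$, because its other end belongs to a later selector.

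(b) Let $e$ be the lightest link on $\alpha$. If it is not requested, its score is at most $-\eta_\alpha/2+\eta_\alpha/10<0$, and it prefers to be idle. So $e$ is requested, and hence so are all heavier incident links.

(c) Otherwise, the heaviest missing requested link is idle by (b). It would score at least $\eta_\alpha/2>0$ on $\alpha$.

(d) Otherwise, the bit agent would score at least $R_j-R_j/10-\eta_2$ there, whereas she scores at most $R_j/10$ on $\off_j$.

(e) By (a) and Lemma~\ref{lem:circuit}, the score on a chosen option $\alpha$ is $R_\alpha+(t_\alpha-1)\eta_\alpha$ plus a number in $[0,\eta_\alpha/10]$. By (c), a clear option $\alpha$ offers its selector at least $R_\alpha+\eta_\alpha$. The three claims follow since $\eta_2\le\eta_1/10$.
\end{proof}

\begin{lemma}\label{lem:cert}
Consider an NE with $y\ne0^r$. Let $j$ be the last position with $y_j=1$, and let $\on_j^b$ be chosen. Then no pair guard of side $b$ is on her alarm, $z^b\in W_b$, and $y\le z^b$ bitwise.
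\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:links}(a). No guard of side $b$ that precedes bit agent $j$ is on her alarm. So every pair guard of side $b$ is on $\lft$ or $\rgt$, no forbidden pair is chosen, and $z^b\in W_b$. Also $z^b_j=1$. If $i<j$ and $y_i=1$, then $G_i^b$ cannot be on $\rgt$. She is therefore on $\lft$, which forces $z_i^b=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
\emph{Existence and algorithm.} Let $x_i$ be the project of agent $i$. When $i$ moves, the potential
\[
\sum_i w_i\,a_{i,x_i}+\sum_{i<j:\;x_i=x_j}w_iw_j
\]
changes by $w_i$ times the change in her score. This gives existence and membership in PLS.

Let $D$ be the common denominator of the weights. Delete every option whose offset is more than $1$ below the agent's largest offset; it is never a best response. After shifting and scaling, the weights are integers with sum $D$ and the offsets lie in $[0,D]$. For each agent, replace the distinct fractional parts of her offsets by $0,1/m,2/m,\dots$ in increasing order. All comparisons are preserved. The potential is now a multiple of $1/m$ of size $O(D^2)$, so improving moves reach an NE within $O(mD^2)$ steps.

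\emph{Hardness.} We show that in every NE of the constructed game, $y$ encodes a local optimum of $C$. Letters refer to Lemma~\ref{lem:links}.

Suppose first that (L1) applies. By Lemma~\ref{lem:cert}, $y\le z^b\in W_b$ for some $b$, and $y\ne z^b$. Let $k$ be the first position where they differ, so $y_k=0$ and $z_k^b=1$. Consider $G_i^b$ with $i<k$. If $y_i=z^b_i=1$, her option $\lft$ is clear. If $y_i=0$, her option $\rgt$ is clear, because options of level $1$ do not request leaving links. By (e), she is not on her alarm. Thus all arcs entering $\on_k^b$ come from unchosen options of level $0$. By (c), $\on_k^b$ holds all its entering links, contradicting (d).

Now suppose that (L2) applies, with $y'$, $b$, $c$, and $k$ as defined there.

\emph{Step 1: no option $\on_i^c$ is chosen.} This is trivial for $y=0^r$. Otherwise $y\in W_b$. All codewords have equally many ones, so Lemma~\ref{lem:cert} applies with this side $b$ and gives $y=z^b$. As above, the target of every $G_i^b$ is clear. Hence no guard of side $b$ is on her alarm.

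Let $y_i=1$. All arcs entering $\on_i^b$ come from unchosen options of level $0$. The arcs leaving it go to the options $\rgt$ of $G_i^0$ and $G_i^1$, which are unchosen by (a) and are not targets. So $\on_i^b$ is clear. Since $i\ne k$, the option $\on_i^c$ has level $0$, and (e) shows that it is not chosen.

\emph{Step 2: side $c$ is ready.} Suppose not. Then all options $\on_i^c$ have level $0$ and are unchosen, so all alarms of side $c$ are clear. By (e), every guard of side $c$ is on her alarm or her target. No arc joins two targets; for the guards $G_i^c$ this uses $y_i=y_i'$ for $i<k$. Hence all target values are clear, and by (e) they are chosen.

The target of a guard of side $c$ is adjacent only to values that are not targets, or to options $\on_i^0,\on_i^1$ with $y_i=0$. All of these are unchosen and have level $0$. So the guards' targets are clear as well, and they are chosen. Thus side $c$ is ready, a contradiction.

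\emph{Step 3.} Since side $c$ is ready, $\on_k^c$ has level $1$. Its entering arcs come from $[z_k^c=0]$ and from the alarms of guards who are on their targets. These options are unchosen and have level $0$. As $y_k=0$, (c) again contradicts (d).

Hence $y$ is a codeword without a successor, and it encodes a local optimum.
\end{proof}

\section{Non-exponential utilities}\label{sec:nonexp}

\begin{theorem}\label{thm:nonexp}
Fix an analytic shape $g$ that is not exponential, and $\varepsilon>0$. Deciding whether a weighted game in which all agents have shape $g$ has an NE is strongly NP-hard. This holds even if the valuations are $\varepsilon$-binary and each agent has at most four options.
\end{theorem}

The main task is to construct one game without an NE. It uses a large agent and two tiny ones. The large agent affects the tiny ones through differences of $h$, while they affect her through the derivative of $\psi$. Unless $g$ is exponential, the ratio of these two effects depends on the load. A cascade of further tiny agents turns this discrepancy into a cycle of deviations.

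Since $h'$ is analytic, nonnegative, and not identically zero, there is a nondegenerate compact interval $I\subset(0,1/20)$ on which $h'>0$ and $h$ varies by less than $\frac12\log(1+\varepsilon)$. Let $\ell$ be its midpoint and $J$ its middle third. For $b>0$, write $\Delta_b(L)=h(L+b)-h(L)$.

\begin{lemma}\label{lem:ratio}
There are arbitrarily small $b>0$ for which $\psi_b'/\Delta_b$ is not constant on $J$.
\end{lemma}
\begin{proof}
Suppose that $Q_b=b\psi_b'/\Delta_b$ is constant on $J$ for all small $b$. Expanding at $M=L+b/2$ gives
\[
\psi_b'=h'+\tfrac{b^2}{24}(h'''+2h'h'')+O(b^4),\qquad
\Delta_b/b=h'+\tfrac{b^2}{24}h'''+O(b^4).
\]
Hence $Q_b=1+b^2h''(M)/12+O(b^4)$. Letting $b\to0$ shows that $h''$ equals a constant $\kappa$ on $J$, and therefore on $(0,1)$.

Fix a small $b$. Put $\mu=h'(M)$ and $F(\mu)=\log\int_{-b/2}^{b/2}e^{\mu s+\kappa s^2/2}\,ds$. Then $\psi_b=h(M)+F(\mu)-\log b$ and $\Delta_b=b\mu$, so $Q_b=1+\kappa F'(\mu)/\mu$. If $\kappa\neq0$, then $F'$ is linear on an interval, and hence on $\mathbb R$ by analyticity. This is impossible because $F'$ is bounded and strictly increasing. Thus $h$ is affine and $g$ is exponential, a contradiction.
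\end{proof}

\begin{lemma}\label{lem:gadget}
There is a set of agents of shape $g$, with rational weights and rational $\varepsilon$-binary valuations, that has the following properties. The total weight is less than $3/10$, every possible load is less than $1/20$, and every agent has at most three options. One agent $E$ values only a project $O$, which also has a positive base load. The game has an NE, but has none once $E$ is removed.
\end{lemma}
\begin{proof}
\emph{Parameters.} By Lemma~\ref{lem:ratio}, choose a small $b$ and $L_x,L_y\in J$ with $\psi_b'(L_x)/\Delta_b(L_x)>\psi_b'(L_y)/\Delta_b(L_y)$. Choose $H_X$ slightly above $\Delta_b(L_x)$, $H_Y$ slightly below $\Delta_b(L_y)$, and $\gamma\in(0,1)$ such that
\begin{equation}\label{eq:gain}
(1-\gamma)H_Y\,\psi_b'(L_x)>(1+\gamma)H_X\,\psi_b'(L_y).
\end{equation}
Consider the differential equations
\[
\dot s=H_Y\frac{h'(t)}{h'(z)},\qquad \dot t=H_X\frac{h'(s)}{h'(z)},\qquad z=3\ell-s-t,\qquad s(0)=t(0)=\ell .
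\]
While $s,t,z\in I$, the quantities $h(s)-h(\ell)$ and $h(t)-h(\ell)$ grow in the ratio $H_Y:H_X$, at rates bounded away from zero. Since $H_X,H_Y=O(b)$, for small $b$ they reach $H_Y$ and $H_X$ at a common time $T$, with $s,t,z$ still within $O(b)$ of $\ell$.

Let $K$ be a large integer and $\xi=T/K$. From now on, $O(\cdot)$ refers to $\xi\to0$ and is uniform in $j$. Let $s_j,t_j,z_j$ be the values at time $j\xi$, and put $p_j=s_j-s_{j-1}$ and $q_j=t_j-t_{j-1}$. Then $z_{j-1}=z_j+p_j+q_j$ and
\begin{equation}\label{eq:steps}
p_jh'(z_j)=\xi H_Yh'(t_j)+O(\xi^2),\qquad q_jh'(z_j)=\xi H_Xh'(s_j)+O(\xi^2).
\end{equation}

\emph{Agents.} Projects $x,y,X,Y,Z$ have base loads $L_x,L_y,\ell,\ell,z_K$. The other agents are as follows, for $j=1,\dots,K$.
\begin{center}
\begin{tabular}{c|ccccc}
agent & $B$ & $C$ & $D$ & $P_j$ & $Q_j$\\ \hline
weight & $b$ & $w_C=(1+\gamma)\xi H_X$ & $w_D=(1-\gamma)\xi H_Y$ & $p_j$ & $q_j$\\
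options & $x,y$ & $y,Y$ & $X,x$ & $Y,Z$ & $X,Z$
\end{tabular}
\end{center}
For small $b$ and large $K$, all possible loads lie in the interior of $I$.

An agent's \emph{advantage} is the value of her function $\psi$ on her first option minus its value on her second. For each agent, we bound the advantage from below in a situation $(+)$ and from above in a situation $(-)$. The \emph{gap} is the first bound minus the second. For agents of weight $O(\xi)$, we use $\psi=h+O(\xi)$ and $\psi'=h'+O(\xi)$, together with \eqref{eq:steps}.
\begin{itemize}[itemsep=3pt]
\item Agent $B$. $(+)$ If $D$ is on $x$, the advantage is at least $\psi_b(L_x+w_D)-\psi_b(L_y+w_C)$. $(-)$ Otherwise, it is at most $\psi_b(L_x)-\psi_b(L_y)$. The gap is $w_D\psi_b'(L_x)-w_C\psi_b'(L_y)+O(\xi^2)$.
\item Agent $C$. $(+)$ If $B$ is on $y$, it is at least $\psi(L_y+b)-\psi(s_K)$. $(-)$ Otherwise, it is at most $\psi(L_y)-\psi(\ell)$. The gap is $\Delta_b(L_y)-H_Y+O(\xi)$.
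\item Agent $D$. $(+)$ If all $Q_j$ are on $X$, it is at least $\psi(t_K)-\psi(L_x+b)$. $(-)$ If none is, it is at most $\psi(\ell)-\psi(L_x)$. The gap is $H_X-\Delta_b(L_x)+O(\xi)$.
\item Agent $P_j$. $(+)$ If $C$ is on $Y$ and no $P_i,Q_i$ with $i<j$ is on $Z$, it is at least $\psi(s_{j-1}+w_C)-\psi(z_j+q_j)$. $(-)$ If $C$ is not on $Y$ and all $P_i,Q_i$ with $i>j$ are on $Z$, it is at most $\psi(s_{j-1})-\psi(z_j)$. The gap is $\gamma\xi H_Xh'(s_j)+O(\xi^2)$.
\item Agent $Q_j$. $(+)$ If neither $P_j$ nor any $P_i,Q_i$ with $i<j$ is on $Z$, it is at least $\psi(t_{j-1})-\psi(z_j)$. $(-)$ If $P_j$ and all $P_i,Q_i$ with $i>j$ are on $Z$, it is at most $\psi(t_{j-1}+w_D)-\psi(z_j+p_j)$. The gap is $\gamma\xi H_Yh'(t_j)+O(\xi^2)$.
\end{itemize}
For large $K$, all gaps are positive; for $B$ this is \eqref{eq:gain}. So we can choose each agent's two valuations such that she strictly prefers her first option in $(+)$ and her second in $(-)$.

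Finally, add a project $O$ with base load $\ell$ and an agent $E$ of weight $b$ on it. The best score of $B$ on $x$ and $y$ varies only by $O(\xi)$. We can thus give $B$ a valuation for $O$ such that $O$ is her unique best option when $E$ is present, and is not a best option when $E$ is absent.

All values of $\psi$ that occur lie in $h(I)$. Hence the positive valuations of any agent differ by a factor less than $1+\varepsilon$, and we rescale them into $[1,1+\varepsilon]$. The finitely many inequalities used are strict, so all weights and valuations can be made rational. There are six projects, each with load less than $1/20$.

\emph{Equilibria.} With $E$ present, put $B$ on $O$, put $C$ and all $P_j$ on $Y$, and put $D$ and all $Q_j$ on $X$. This is an NE.

Suppose that there is an NE without $E$. If $B$ is on $x$, then $C$ is on $Y$. By induction along $P_1,Q_1,P_2,Q_2,\dots$, none of these agents is on $Z$. So $D$ is on $X$, and $B$ prefers $y$. If $B$ is on $y$, then so is $C$. By induction along $P_K,Q_K,P_{K-1},Q_{K-1},\dots$, all these agents are on $Z$. So $D$ is on $x$, and $B$ prefers $x$. Both cases are contradictory.
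\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonexp}]
The game of Lemma~\ref{lem:gadget} is a fixed finite object. Let $\ell$ now denote the base load of $O$. Given a 3-CNF formula with $\nu$ variables and $\mu$ clauses, put $u=2^{-k}/20$, where $k$ is the least positive integer with $(\nu(\mu+1)+(k+2)\mu)u<\ell$. Then $2^k$ is polynomial in the size of the formula.

Add a project for every literal and a project $S$ with base load $\mu u$. Add the following agents, all with binary valuations.
\begin{itemize}
\item Each variable has an agent of weight $(\mu+1)u$ who approves its two literals.
\item Each clause has an agent of weight $u$ who approves its literals and $S$.
\item For $j=0,\dots,k-1$, agent $F_j$ has weight $2^ju$. She approves $S$ and a \emph{home} project with base load $(\mu+2^j-\frac12)u$.
\end{itemize}
Let $E$ value $O$ and $S$ equally. The total weight is less than $3/10+1/10+\ell<1$. All weights have a common denominator of polynomial magnitude, and the valuations come from a fixed finite set.

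Suppose that the formula is satisfiable. Place the variable agents on the true literals of a satisfying assignment. Distribute the clause agents over their true literals so as to maximize the sum of squared loads. Keep every $F_j$ at home, and use the NE of Lemma~\ref{lem:gadget} for the rest. No clause agent gains by moving to another true literal. False literals are empty. The load $\mu u$ of $S$ is below that of every true literal and every home, and below $\ell$. So this is an NE.

Conversely, in an NE the variable agents define an assignment. Suppose that it violates a clause. The agent of that clause sees at most $(\mu-1)u$ on each of her literals, so she is on $S$. If $F_0,\dots,F_{j-1}$ are on $S$ as well, then $F_j$ sees at least $(\mu+2^j)u$ there, so she is on $S$ too. By induction, the load of $S$ exceeds $2^ku=1/20$ even without $E$. Hence $E$ is not on $O$, and Lemma~\ref{lem:gadget} gives a contradiction.
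\end{proof}

\section{Equal and almost equal weights}\label{sec:equal}

The preceding reductions use very different weights. For specific shapes, this is not necessary.

\begin{theorem}\label{thm:equal}
Deciding whether an NE exists is NP-hard in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item All agents have shape $t^3$, the valuations are $2^{-n}$-binary, and all weights are within a factor $1+2^{-n}$ of each other.
\item Weights are equal, every agent has shape $t+t^2$ or $t+t^2+t^3$, and the valuations are $(5/n)$-binary.
\item Weights are equal and valuations are binary. Every agent is either convex with one fixed shape or has a utility $\min\{\delta_x,\delta_y\}$. Instead of the latter, one may use $f(\delta_x)+f(\delta_y)$ for any fixed continuous, strictly increasing, strictly concave $f$.
\end{enumerate}
\end{theorem}

On $(0,1)$, the ratio $g''/g'$ is at least $2$ for $t^3$ and at least $2/3$ for both shapes in (ii). By Propositions~\ref{prop:greedy} and~\ref{prop:near}, case (i) therefore becomes polynomial if either perturbation is removed. Case (ii) becomes polynomial if $5/n$ is replaced by $2/(3n)$.

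In this section, we measure weights in a unit close to $1/n$, and all weights are within $10\%$ of that unit. A \emph{trap} is a game of constant size with a project $x$ and an agent, the \emph{key}, who values only $x$, such that:
\begin{itemize}
\item apart from the key, at most six agents value $x$, and at least two of them value nothing else;
\item there is no NE, but there is one when the key is removed.
\end{itemize}

\begin{lemma}\label{lem:trap}
Consider a CNF formula with at most three literals per clause, in which each literal occurs at most twice. Take a trap for each clause and a project for each literal. For each variable, add seven convex agents of unit weight who approve its two literals. Replace each key by a convex agent of the same weight who approves $x$ and the literals of her clause. The resulting game has an NE if and only if the formula is satisfiable.
\end{lemma}
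\begin{proof}
In an NE, the seven agents of a variable are on the same literal. Otherwise, one of them on a literal of smaller or equal load would gain by moving. This defines an assignment. The agent of a violated clause sees at most one other agent on each of her literals, and at least two on $x$. So she is on $x$, and her trap is not in equilibrium.

Conversely, place the variable agents according to a satisfying assignment. Distribute the clause agents over their true literals so as to maximize the sum of squared loads. Put every trap into an NE without its key. A clause agent sees at least $7$ on her literal and at most $6.6$ on $x$. False literals are empty, so nobody wants to move.
\end{proof}

Satisfiability remains NP-complete for such formulas \citep[Proposition~9.3]{Papa}, so it suffices to construct traps. For (i) and (ii), we use a triangle with indices modulo $3$. Agent $i$ values $x_{i-1}$ and $x_i$, and project $x_i$ has base load $\lambda_i$. The key is one of the agents forming the base load of $x_1$. Write $\psi^i$ for the function $\psi_{w_i}$ of agent $i$, and put
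\[
\sigma_i^+=\psi^i(\lambda_i+w_{i+1})-\psi^i(\lambda_i),\qquad
\sigma_i^-=\psi^i(\lambda_{i-1}+w_{i-1})-\psi^i(\lambda_{i-1}).
\]

\begin{lemma}\label{lem:triangle}
Suppose that $0<\tau<\sigma_i^+-\sigma_i^-$ for all $i$, and that $\tau<\psi^2(\lambda_1)-\psi^2(\lambda_1-w_{\mathrm{key}})$. Choose valuations with
\[
\log(v_{i,x_{i-1}}/v_{i,x_i})=\psi^i(\lambda_i)-\psi^i(\lambda_{i-1})+\tau .
\]
Then the triangle has no NE, but has one when the key is removed.
\end{lemma}
\begin{proof}
With the key present, agent $i$'s score on $x_i$ minus her score on $x_{i-1}$ equals
\[
\sigma_i^+\cdot[\,i+1\text{ is on }x_i\,]-\sigma_i^-\cdot[\,i-1\text{ is on }x_{i-1}\,]-\tau .
\]
So in an NE, $i$ is on $x_i$ exactly if $i+1$ is not on $x_{i+1}$. This is impossible on a cycle of length three.

Without the key, put agent $1$ on $x_3$ and agent $2$ on $x_2$, and let agent $3$ play a best response. Agent $1$ would lose at least $\tau$ by moving to $x_1$. Agent $2$ would lose at least $\psi^2(\lambda_1)-\psi^2(\lambda_1-w_{\mathrm{key}})-\tau>0$.
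\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
(i) The shape is homogeneous, so the unit of weight does not matter. Up to a constant, $\psi_w(L)=\log(3(2L+w)^2+w^2)$. Put
\[
\alpha_i=w_i^{-2},\qquad X_i=\frac{w_iw_{i+1}}{2\lambda_i+w_i+w_{i+1}} .
\]
Direct substitution gives
\[
\frac6{w_i}\coth\frac{\sigma_i^+}2=\frac3{X_i}+X_i(3\alpha_i+\alpha_{i+1}),\qquad
\frac6{w_i}\coth\frac{\sigma_i^-}2=\frac3{X_{i-1}}+X_{i-1}(3\alpha_i+\alpha_{i-1}).
\]
Let $E_i$ be the second expression minus the first. As $\coth$ is decreasing on the positive reals, we need $E_i>0$ for all $i$. Writing $\alpha_i=1/(X_{i-1}X_i)-\beta_i$, we obtain $E=M\beta$ with
\[
M=\begin{pmatrix}3(X_1-X_3)&X_1&-X_3\\-X_1&3(X_2-X_1)&X_2\\X_3&-X_2&3(X_3-X_2)\end{pmatrix},
\]
and $\det M=24(X_1-X_3)(X_2-X_1)(X_3-X_2)$.

For a small rational $\eta>0$, choose $X_i=\frac18+(3-i)\eta$ and $\beta=1344\operatorname{adj}(M)\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Then $E_i=1344\det M=1344\cdot48\,\eta^3$ for every $i$. At $\eta=0$, all entries of $\operatorname{adj}(M)$ equal $1/64$. Hence $\beta_i=63+O(\eta)$, which yields $w_i=1+O(\eta)$ and $\lambda_i=3+O(\eta)$.

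Round the $w_i$ to rationals with error at most $\eta^4$, keeping the $X_i$ fixed. For small $\eta$, we still have $\sigma_i^+-\sigma_i^-=\Omega(\eta^3)$. Form each base load from three agents of weight $\lambda_i/3$, and apply Lemma~\ref{lem:triangle} with $e^\tau=1+\eta^4$. This gives a trap with rational data in which all weights and positive valuations are $1+O(\eta)$. Finally, take $\eta=2^{-n}/c$ for a sufficiently large constant $c$. All numbers then have $O(n)$ bits.

(ii) Use base loads of $5$, $4$, and $3$ agents on $x_1$, $x_2$, and $x_3$. Agent $1$ has shape $t+t^2+t^3$, for which $h'(0)=2$ and $h''(0)=2$. All other agents have shape $t+t^2$, for which $h'(0)=2$ and $h''(0)=-4$. Both functions $\psi_w(L)$ are smooth near $(w,L)=(0,0)$. Hence
\[
\sigma_1^+-\sigma_1^-=\frac{4+o(1)}{n^2},\qquad \sigma_i^+-\sigma_i^-=\frac{4+o(1)}{n^2}\quad(i=2,3),
\]
the first from a load difference of $2/n$ and the others from a load difference of $-1/n$. For large $n$, Lemma~\ref{lem:triangle} applies with $e^\tau=1+n^{-3}$. The valuation ratios are rational and at most $1+(4+o(1))/n\le1+5/n$. Agents with private projects make $n$ large enough.

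(iii) We adapt Example~6.1 of \citet{BFGS}. Projects $x$ and $y$ each have a base load of three agents, one of those on $x$ being the key. One convex agent and one agent of the other type approve both projects. The latter plays a best response exactly if she contributes only to those of $x,y$ that have minimum load.

If the two loads differ, she contributes to the larger one, so there is no such NE. If they are equal, the convex agent sees $3$ on her own project and $4$ on the other, so she moves. Without the key, it is an NE for the convex agent to be on $y$ and the other agent on $x$. Hence this game is a trap.
\end{proof}

\section{Conclusion}

For weighted convex agents, binary valuations are essential to the tractability found by \citet{BFGS}. With any common analytic shape and $\varepsilon$-binary valuations, either finding an NE is PLS-complete or deciding existence is strongly NP-hard. Only exponential shapes guarantee existence. For the shape $t^3$, exponentially small perturbations of weights and valuations already make the problem NP-hard.

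One natural case is not covered by our lower bounds. If weights are equal and all agents have the same shape, an NE exists for all valuations, because
\[
\sum_i\log v_{i,x_i}+\sum_x\sum_{k=0}^{n_x-1}\psi_{1/n}(k/n)
\]
is a potential. We do not know whether an NE can then be found in polynomial time for the shape $t^2$. It would also be interesting to know for which shapes Theorem~\ref{thm:equal}(i) holds, and whether two options per agent suffice in Theorem~\ref{thm:exp}.

\begin{thebibliography}{99}

\bibitem[Aziz et~al.(2025)]{Aziz}
H.~Aziz, P.~Lederer, X.~Lu, M.~Suzuki, and J.~Vollen.
Approximately fair and population consistent budget division via simple payment schemes.
In \emph{Proc.\ 26th ACM Conference on Economics and Computation}, 2025.

\bibitem[Becker et~al.(2025)]{BFGS}
P.~Becker, A.~Fries, M.~Greger, and E.~Segal-Halevi.
Efficiently computing equilibria in budget-aggregation games.
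arXiv:2509.08767, 2025.

\bibitem[Brandt et~al.(2025)]{BGSS}
F.~Brandt, M.~Greger, E.~Segal-Halevi, and W.~Suksompong.
Coordinating charitable donations with Leontief preferences.
\emph{Journal of Economic Theory}, 230:106096, 2025.

\bibitem[Dunkel and Schulz(2008)]{DS}
J.~Dunkel and A.~S. Schulz.
On the complexity of pure-strategy Nash equilibria in congestion and local-effect games.
\emph{Mathematics of Operations Research}, 33(4):851--868, 2008.

\bibitem[Fotakis et~al.(2020)]{Fotakis}
D.~Fotakis, V.~Kandiros, T.~Lianeas, N.~Mouzakis, P.~Patsilinakos, and S.~Skoulakis.
Node-Max-Cut and the complexity of equilibrium in linear weighted congestion games.
In \emph{Proc.\ 47th ICALP}, 2020. arXiv:1911.08704.

\bibitem[Harks and Klimm(2012)]{HK}
T.~Harks and M.~Klimm.
On the existence of pure Nash equilibria in weighted congestion games.
\emph{Mathematics of Operations Research}, 37(3):419--436, 2012.

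\bibitem[Hearn and Demaine(2005)]{HD}
R.~A. Hearn and E.~D. Demaine.
PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation.
\emph{Theoretical Computer Science}, 343:72--96, 2005.

\bibitem[Johnson et~al.(1988)]{JPY}
D.~S. Johnson, C.~H. Papadimitriou, and M.~Yannakakis.
How easy is local search?
\emph{Journal of Computer and System Sciences}, 37(1):79--100, 1988.

\bibitem[Konishi et~al.(1997)]{KLW}
H.~Konishi, M.~Le~Breton, and S.~Weber.
Pure strategy Nash equilibrium in a group formation game with positive externalities.
\emph{Games and Economic Behavior}, 21:161--182, 1997.

\bibitem[Mavronicolas et~al.(2007)]{MMMT}
M.~Mavronicolas, I.~Milchtaich, B.~Monien, and K.~Tiemann.
Congestion games with player-specific constants.
In \emph{Proc.\ 32nd MFCS}, pages 633--644, 2007.

\bibitem[Milchtaich(1996)]{Milchtaich}
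I.~Milchtaich.
Congestion games with player-specific payoff functions.
\emph{Games and Economic Behavior}, 13(1):111--124, 1996.

\bibitem[Papadimitriou(1994)]{Papa}
C.~H. Papadimitriou.
\emph{Computational Complexity}. Addison-Wesley, 1994.

\bibitem[Sch\"affer and Yannakakis(1991)]{SY}
A.~A. Sch\"affer and M.~Yannakakis.
Simple local search problems that are hard to solve.
\emph{SIAM Journal on Computing}, 20(1):56--87, 1991.

\end{thebibliography}
\end{document}
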